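# A Critical Mixing Proportion for Group Selection by the Sparse Group LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sparse Group LASSO (SGL) gives weight $\gamma$ to an $\ell_1$ penalty and weight $1-\gamma$ to a group penalty. We ask how large $\gamma$ can be before the set of true groups disappears from the SGL path. For Gaussian designs with large groups, the answer is a universal constant $\gamma_c\approx0.687$.

Consider $k$ true groups of size $d$ and comparable strength, at a constant signal-to-noise ratio. If $\gamma\le\gamma_c$, the path passes through exactly the true groups once $n\gg k\sqrt{d\log(n+p)}$. If $\gamma>\gamma_c$, the worst-case sample size jumps to $\delta_c(\gamma)(k-1)d$, where the constant $\delta_c(\gamma)$ is explicit and sharp. Below this threshold a true group can be excluded at every penalty level, even when the signal has only two nonzero entries. When $n\ll d$, we also give a sharp criterion for which groups are lost.

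## 1 Introduction

Consider the linear model
$$y=X\beta+w,$$
with an $n\times p$ design $X$ and noise $w$. The columns of $X$ are partitioned into $L\ge2$ blocks $X_l$ of sizes $p_l$. The true groups are $S=\{l:\beta_l\ne0\}$, and the other groups are called null.

The LASSO [17] selects single predictors and the Group LASSO [21] selects blocks. SGL [13] combines them by minimizing
$$\tfrac12\|y-Xx\|^2+\lambda f(x),\qquad f(x)=\gamma\|x\|_1+(1-\gamma)\sum_{l=1}^L\sqrt{p_l}\,\|x_l\|.\tag{1.1}$$
Here $\|\cdot\|$ is the Euclidean norm, and $\gamma\in(0,1)$ is fixed.

Chen, Bu and Xu [5] studied (1.1) through approximate message passing (AMP), with groups whose sizes grow with $n$. They derived a state evolution and a calibration, and observed that a small $\gamma$ makes better use of good group information. Their setting suggests a question about the groups themselves: **for which $\gamma$ does some $\lambda$ select exactly $S$?**

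Most earlier guarantees apply where $\beta$ can be estimated consistently. This is the case for Group LASSO selection [1, 20] and for the selection theory of SGL [12]. It is also the case for the optimal sample complexity of Cai, Zhang and Zhou [4], who tune the ratio of the two penalties to the sparsity. Large groups can be detected from less data, since signal energy is estimable without estimating the coefficients [6, 9]. This fact does not determine the zero pattern of SGL. Nor do the pseudo-Lipschitz limits in [5], which cannot distinguish a zero block from a small one.

The closest work in spirit is that of Su, Bogdan and Candès [15]. They show that false discoveries occur early on the LASSO path, and that full power is unattainable beyond the Donoho–Tanner transition. SLOPE removes the latter limit [2]. We find a different power limit for SGL, which acts on whole groups and can occur for arbitrarily sparse signals.

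We prove three results, with an explicit curve $\delta_c(\gamma)$.

- Theorem 1 shows that the path contains $S$ if $\gamma\le\gamma_c$, or if the sampling ratio is at least $\delta_c(\gamma)$.
- Theorem 2 shows that in the remaining region some signals make the entire path fail.
- Theorem 3 identifies the missed groups for a given signal when $n\ll d$.

To our knowledge, neither the critical proportion nor the curve has appeared before.

Section 2 gives the setting and Section 3 states the results. Section 4 evaluates the constants, and Section 5 discusses limitations. The proofs are in the appendices. They use the equations of [5] as definitions and do not rely on its theorems.

## 2 Setting

### 2.1 Assumptions

All limits are taken as $n\to\infty$. Put $\Lambda=\log(n+p)$ and $p_A=\sum_{l\in A}p_l$, and let $K\ge1$ be a constant.

- **(A1)** The entries of $X$ are i.i.d. $\mathcal N(0,1/n)$.
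- **(A2)** The signal is deterministic and $\|\beta\|^2=O(n)$.
- **(A3)** The noise is independent of $X$, and $\sigma:=\|w\|/\sqrt n\in[1/K,K]$ with probability tending to one.
- **(A4)** The group sizes satisfy $d\le p_l\le Kd$, and $\Lambda=o(\min(n,d))$.
- **(A5)** $S\neq\emptyset$ and $\min_{l\in S}\|\beta_l\|^2\gg\sqrt{d\Lambda}$.

These assumptions allow the proportional regime of [5]. They also allow many groups, and groups much larger than $n$. The scale in (A5) is comparable to the scale $\sqrt{d\log L}$ for group selection in the sequence model [3].

We condition on $\sigma\in[1/K,K]$ throughout. The positive constants $c,C$ depend only on the fixed parameters of a statement. The abbreviation w.h.p. means with probability $1-O((n+p)^{-2})$, which permits a union bound over groups. All $o(\cdot)$ terms are uniform over groups. We write $\zeta=\sqrt{\Lambda/d}$.

### 2.2 Proximal Operator and Dual Path

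Let $\eta(x;a)=\operatorname{sign}(x)(|x|-a)_+$, applied coordinatewise. For a threshold $\alpha>0$, write
$$a=\gamma\alpha,\qquad b=(1-\gamma)\alpha.$$
The proximal operator of $\alpha f$ soft-thresholds at $a$ and then shortens block $l$ by $b\sqrt{p_l}$. Correspondingly,
$$\min_x\big\{\|x\|^2-2h^\top x+2a\|x\|_1+2b\sqrt{p_l}\|x\|\big\}=-\big(\|\eta(h;a)\|-b\sqrt{p_l}\big)_+^2.\tag{2.1}$$
Indeed, $h^\top x-a\|x\|_1\le\|x\|\,\|\eta(h;a)\|$, with equality for nonnegative multiples of $\eta(h;a)$.

For any minimizer $\hat\beta$ of (1.1), put
$$v(\lambda)=\frac{y-X\hat\beta}{\lambda},\qquad t(\lambda)=\frac{\|v(\lambda)\|}{\sqrt n}.$$
By duality [19], $v(\lambda)$ is the projection of $y/\lambda$ onto the set $\mathcal K$ defined by
$$\|\eta(X_l^\top v;\gamma)\|\le(1-\gamma)\sqrt{p_l},\qquad l=1,\dots,L.\tag{2.2}$$
We call group $l$ *selected* at $\lambda$ if every minimizer has $\hat\beta_l\neq0$. We call it *excluded* if every minimizer has $\hat\beta_l=0$.

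The *problem without group $l$* deletes $X_l$ and keeps $y$. Its dual path is denoted by $v^{(l)}$ and $t^{(l)}$. Its noise $w^{(l)}=w+X_l\beta_l$ is independent of the remaining columns, and w.h.p.
$$\|w^{(l)}\|^2/n=\sigma^2+\|\beta_l\|^2/n+o(1).$$
This problem therefore satisfies (A1)–(A4) as well, with a larger $K$ and the same $\Lambda$.

**Lemma 2.1.**

1. The path $v(\lambda)$ is continuous and tends to $0$ as $\lambda\to\infty$. For $\lambda<\lambda'$,
$$\|v(\lambda)-v(\lambda')\|^2\le\|v(\lambda)\|^2-\|v(\lambda')\|^2.$$
Thus $t(\lambda)$ is nonincreasing, and a point of the path is determined by its norm.
2. If $v^{(l)}(\lambda)\ne v(\lambda)$, then group $l$ is selected. This holds in particular when $v^{(l)}(\lambda)$ violates constraint $l$ in (2.2). If it satisfies that constraint strictly, then $v^{(l)}(\lambda)=v(\lambda)$ and group $l$ is excluded.

## 3 Main Results

### 3.1 State Evolution and Calibration

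Let $Z\sim\mathcal N(0,1)$, with density $\phi$ and distribution function $\Phi$. For scalar $\mu$, define
$$e(\mu)=\mathbb E\,\eta(\mu+Z;a)^2,\qquad q(\mu)=\mathbb P(|\mu+Z|>a),\qquad r(\mu)=\mathbb E(\eta(\mu+Z;a)-\mu)^2.$$
Their values at zero are
$$q_0=2\Phi(-a),\qquad e_0=r(0)=2\big[(1+a^2)\Phi(-a)-a\phi(a)\big].$$
We have $e''=2q\in[2q_0,2]$ and $|e'(\mu)-2\mu|\le2a$. Hence
$$\max\{q_0\mu^2,\ \mu^2-2a|\mu|\}\le e(\mu)-e_0\le\mu^2.\tag{3.1}$$

For a vector $\mu\in\mathbb R^p$, put
$$M_l^2=\sum_{j\in l}e(\mu_j),\qquad s_l=\Big(1-\frac{b\sqrt{p_l}}{M_l}\Big)_+.$$
The risk and the degrees of freedom of the large-group proximal operator are
$$R(\mu,\alpha)=\sum_l\sum_{j\in l}\mathbb E\big(s_l\,\eta(\mu_j+Z;a)-\mu_j\big)^2,\qquad D(\mu,\alpha)=\sum_ls_l\sum_{j\in l}q(\mu_j).$$
The state evolution and calibration of [5] then take the form
$$\frac{n\sigma^2}{\tau_*^2}+R(\beta/\tau_*,\alpha)=n,\qquad \lambda=\alpha\tau_*\Big(1-\frac{D_*}{n}\Big),\qquad D_*:=D(\beta/\tau_*,\alpha).\tag{3.2}$$

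The function $b^2-e_0$ has positive derivative in $\alpha$ and a unique zero $\alpha_0$. Put $t_0=1/\alpha_0$. A null group has $s_l=0$ exactly when $\alpha\ge\alpha_0$.

**Definition.** With $a$, $e_0$ and $q_0$ evaluated at $\alpha_0$, set
$$\theta(\gamma)=\frac{q_0}{2e_0},\qquad \delta_c(\gamma)=q_0+\frac{(1-q_0)(q_0-2e_0)}{a^2+q_0-e_0}.$$
The *critical proportion* $\gamma_c$ is the solution of $\theta(\gamma)=1$.

This solution is unique. First, $\gamma=a/(a+\sqrt{e_0})$ increases from $0$ to $1$ with $a$. Second, $1/(2\theta)=\mathbb E[(Z-a)^2\mid Z>a]$ decreases strictly from $1$ to $0$, because the overshoot $Z-a$ has density proportional to $e^{-ax-x^2/2}$ on $x>0$.

**Proposition 3.1.** Assume (A2)–(A3) and $\alpha\ge\alpha_0$. Then (3.2) has a unique solution $\tau_*$, with $\sigma\le\tau_*\le C$ and $D_*\le Cn$. If $n\sigma^2/\tau^2+R(\beta/\tau,\alpha)\le n$ for some $\tau>0$, then $D_*\ge D(\beta/\tau,\alpha)$.

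State evolution forces $R<n$, whereas a positive penalty requires $D<n$. The transition comes from comparing these two quantities.

**Proposition 3.2.** Let $\alpha\ge\alpha_0$. Put $P=\sum_ls_lp_l$ and $\kappa=(1+a^2-e_0)/(1-q_0)$. Then $\kappa\ge2$, and every $\mu$ satisfies $D\ge q_0P$ and
$$R-D\ge(2e_0-q_0)P+(\kappa-1)(D-q_0P).\tag{3.3}$$
At $\alpha=\alpha_0$, the right side equals $(\kappa-1)(D-\delta_cP)$.

The next result shows that the sign of the calibration determines how far the actual path extends.

**Proposition 3.3.** Assume (A1)–(A4) and fix $\varepsilon>0$. Let $\zeta\ll\xi\ll1$, let $c\le t\le t_0-2\xi$ be deterministic, and set $\alpha=1/t$. The following hold w.h.p.

1. If $D_*\le(1-\varepsilon)n$, some $\lambda>0$ satisfies $t(\lambda)=t-\xi$ and $w^\top v(\lambda)\ge cn$.
2. If $D_*\ge(1+\varepsilon)n$, then $t(\lambda)<t+\xi$ for every $\lambda>0$.

Propositions 3.1 and 3.2 are proved in Appendix C, and Proposition 3.3 in Appendix D.

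### 3.2 The Phase Diagram for Group Selection

Let $p_*=p_S-\min_{l\in S}p_l$, with $n/p_*=\infty$ if $p_*=0$.

**Theorem 1 (recovery).** Assume (A1)–(A5). Suppose that either

- $\gamma\le\gamma_c$, or
- $\gamma>\gamma_c$ and $\liminf n/p_*\ge\delta_c(\gamma)$.

With probability tending to one, there is $\hat\lambda>0$ such that every true group is selected at $\hat\lambda$ and every null group is excluded at all $\lambda\ge\hat\lambda$.

**Theorem 2 (failure of the entire path).** Assume (A1), (A3), (A4) and $\gamma>\gamma_c$. Let $A$ be a set of $k\geq1$ groups with
$$n/p_A\to\delta\in[0,\delta_c(\gamma)),\qquad n\gg k\sqrt{d\Lambda}.$$
There are blocks $(\beta_l)_{l\in A}$ with $\|\beta_l\|^2\asymp n/k$, and a constant $c_1>0$, with the following property. For any deterministic choice of the other blocks satisfying
$$\max_{l\notin A}\|\beta_l\|^2\le c_1n/k,\qquad\sum_{l\notin A}\|\beta_l\|^2\le n,$$
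with probability tending to one every group outside $A$ is excluded at every $\lambda>0$.

If $\delta<2\Phi(-\gamma\alpha_0)$, each block in $A$ can be chosen with a single nonzero entry.

Theorem 2 shows that Theorem 1 is sharp. Take $A$ to be $S$ with a smallest group removed, and give that group squared norm $\min(c_1,1)\,n/|A|$. Then (A1)–(A5) hold and $p_A=p_*$, yet no $\lambda$ selects $S$.

For $k\ge2$ true groups of size $d$ with $\|\beta_l\|^2\asymp n/k$, the two theorems give the following.

| Mixing proportion | Sample size that puts $S$ on the path for all such signals |
|---|---|
| $0<\gamma\le\gamma_c$ | any $n\gg k\sqrt{d\Lambda}$ |
| $\gamma_c<\gamma<1$ | $n\ge\delta_c(\gamma)(k-1)d$, and no smaller constant suffices |

The proofs need a test for the selection of one group. Define
$$\chi^{(l)}(\lambda)=\frac{w^{(l)\top}v^{(l)}(\lambda)}{\|w^{(l)}\|^2},\qquad \Gamma_l(\chi,t)=\mathbb E\|\eta(\chi\beta_l+t\mathbf Z;\gamma)\|^2-(1-\gamma)^2p_l,$$
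where $\mathbf Z$ is a standard Gaussian vector. Since $\eta^2$ is even and convex, $\Gamma_l$ is nondecreasing in $|\chi|$ and in $t$. With $\alpha=1/t$,
$$\Gamma_l(\chi,t)=t^2\Big[\sum_{j\in l}\big(e(\chi\beta_j/t)-e_0\big)-p_l(b^2-e_0)\Big].\tag{3.4}$$
By (3.1),
$$c\chi^2\|\beta_l\|^2-Cd(t_0-t)\le\Gamma_l(\chi,t)\le\chi^2\|\beta_l\|^2-cd(t_0-t).\tag{3.5}$$
The upper bound holds for $t\le t_0$, and the lower bound for $t_0/2\le t\le t_0$.

**Lemma 3.4.** Under (A1)–(A4), the following holds w.h.p. for all $l$ and all $\lambda$ with $t^{(l)}(\lambda)\le t_0$.

- If $\Gamma_l(\chi^{(l)},t^{(l)})\ge C\sqrt{d\Lambda}$, then $v^{(l)}(\lambda)$ violates constraint $l$.
- If $\Gamma_l(\chi^{(l)},t^{(l)})\le-C\sqrt{d\Lambda}$, then it satisfies that constraint strictly.

Thus true groups enter before $t$ reaches $t_0$, and null groups do not, provided that the path gets that far. The road map for Theorem 1 is
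$$\boxed{\ R<n\ \overset{\text{Prop. 3.2}}{\Longrightarrow}\ D_*<n\ \overset{\text{Prop. 3.3}}{\Longrightarrow}\ t^{(l)}\text{ approaches }t_0\ \overset{\text{Lemma 3.4}}{\Longrightarrow}\ \text{group }l\text{ enters}\ }$$
In Theorem 2 the first implication fails, and $\lambda$ reaches zero before the weaker groups enter.

### 3.3 Beyond the Worst Case: Which Groups Are Missed

Put $\bar\tau^2=\sigma^2+\|\beta\|^2/n$. Define the effective energy of group $l$ by
$$\mathcal E_l=\sum_{j\in l}\big(e(\beta_j/\bar\tau)-e_0\big),\qquad\text{evaluated at }\alpha_0.$$

**Theorem 3.** Assume (A1)–(A5), $p_l=d$ for all $l$, and $n=o(d)$. Fix $\varepsilon\in(0,1)$. With probability tending to one, the following hold for every $l\in S$.

1. If $\theta(\gamma)\sum_m(\mathcal E_m-\mathcal E_l)_+\le(1-\varepsilon)n$, then group $l$ is selected at some $\lambda>0$.
2. If $\theta(\gamma)\sum_m(\mathcal E_m-\mathcal E_l)_+\ge(1+\varepsilon)n$, then group $l$ is excluded at every $\lambda>0$.

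Suppose that the true groups are sparse, in the sense that $\|\beta_m\|_1=o(\|\beta_m\|^2)$. Then (3.1) gives $\mathcal E_m\sim\|\beta_m\|^2/\bar\tau^2$. Up to the margin $\varepsilon$, group $l$ is lost exactly when
$$\theta(\gamma)\sum_m\big(\|\beta_m\|^2-\|\beta_l\|^2\big)_+>n\sigma^2+\|\beta\|^2.\tag{3.6}$$

Suppose instead that $\|\beta\|_\infty\to0$. Then $\sum_m\mathcal E_m\le(q_0+o(1))n$. Also $\theta q_0\le1/2$, because $q_0=\mathbb E[Z\eta(Z;a)]\le\sqrt{e_0}$. So no group is lost, whatever the value of $\gamma$. In this regime the failure comes from sparsity within groups, which is the structure that the $\ell_1$ term is meant to exploit.

## 4 Numerical Values

The table evaluates the formulas of Section 3.1. It does not report simulations.

| $\gamma$ | $\alpha_0$ | $\theta(\gamma)$ | Threshold for $n/p_*$ |
|---|---|---|---|
| $0.5$ | $1.19$ | $0.79$ | none |
| $\gamma\downarrow\gamma_c\approx0.687$ | $1.35$ | $1$ | $0.355$ |
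| $0.8$ | $1.52$ | $1.22$ | $0.244$ |
| $0.9$ | $1.81$ | $1.58$ | $0.116$ |
| $0.95$ | $2.12$ | $1.98$ | $0.050$ |

The threshold jumps from $0$ to about $0.355$ at $\gamma_c$. The default value $0.5$ in [5] lies below $\gamma_c$. The default value $0.95$ in the R package `SGL` lies above it.

As an example, let $\sqrt{d\Lambda}\ll n\ll d$. Take two nonzero coefficients, in different groups, which explain $70\%$ and $10\%$ of the variance of $y$. By (3.6), the second group is lost when $0.6\,\theta(\gamma)>1$. It therefore enters the path at $\gamma=0.9$ and never enters at $\gamma=0.95$. With Gaussian noise, the LASSO ($\gamma=1$) recovers the support of the same signal [18]. Success is thus not monotone in $\gamma$.

## 5 Discussion and Future Work

The ability of SGL to find large groups changes abruptly at $\gamma_c$. For $\gamma\le\gamma_c$, the risk of the proximal operator at $\alpha_0$ dominates its degrees of freedom, so the calibration stays positive long enough. For $\gamma>\gamma_c$, strong sparse groups can use up all $n$ degrees of freedom before a weaker group enters.

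Our results require an isotropic Gaussian design, a fixed $\gamma$, a bounded signal-to-noise ratio, and groups much larger than $\log(n+p)$. In Theorem 2, the signal-to-noise ratio and the ratio of group strengths depend on $\gamma$ and $\delta$. We do not treat correlated designs, the crossover to the LASSO when $\gamma\to1$ with $n$, or the boundary case of Theorem 3.

## Appendix A. The SGL Dual Path

**Proof of Lemma 2.1.** Continuity and the limit hold because projection is 1-Lipschitz and $0\in\mathcal K$. Write $v=v(\lambda)$ and $v'=v(\lambda')$. The projection inequalities are
$$(y-\lambda v)^\top(v'-v)\le0,\qquad(y-\lambda'v')^\top(v-v')\le0.$$
Their sum gives $\lambda\|v-v'\|^2\le(\lambda'-\lambda)\,v'^\top(v-v')$. Hence $v'^\top(v-v')\ge0$, which proves part 1.

A minimizer with $\hat\beta_l=0$ also solves the problem without group $l$, so in that case $v=v^{(l)}$. Conversely, if $v^{(l)}\in\mathcal K$, then it is also the projection onto $\mathcal K$. Finally, if $\hat\beta_l\ne0$, the optimality conditions give
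$$\eta(X_l^\top v;\gamma)=(1-\gamma)\sqrt{p_l}\,\hat\beta_l/\|\hat\beta_l\|,$$
so constraint $l$ is tight. ∎

**Proof of Lemma 3.4.** We use a leave-one-out argument, in the tradition of [7, 18]. Let
$$N(\chi,t)=\big(\mathbb E\|\eta(\chi\beta_l+t\mathbf Z;\gamma)\|^2\big)^{1/2}.$$
It suffices to show, uniformly over the stated part of the path, that
$$\big|\,\|\eta(X_l^\top v^{(l)};\gamma)\|-N(\chi^{(l)},t^{(l)})\,\big|\le C\sqrt\Lambda.\tag{A.1}$$
Rotating $(X,w)$ on the left by an independent Haar matrix changes neither term. We may therefore assume that $w$ is uniform on its sphere.

*Reduction to a net.* Take the origin and the path points whose squared norms are multiples of $1/d$, up to $t_0^2n$. By Lemma 2.1, these $O(nd)$ points form a $d^{-1/2}$-net. They depend only on $(X_{-l},w^{(l)})$, where $X_{-l}$ denotes the remaining columns.

W.h.p. $\|X_l\|_F\le C\sqrt d$ and $\|w^{(l)}\|\ge c\sqrt n$. Both terms in (A.1) are then $C\sqrt d$-Lipschitz in $v^{(l)}$. So it suffices to treat one net point $v$, with failure probability $(n+p)^{-6}$. Let $\chi,t$ be its parameters, and note that $|\chi|\le C$.

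*One net point.* Write $\beta_l=\|\beta_l\|u$ with $u$ a unit vector, and let $g=X_lu$. Given $(X_{-l},w,g)$,
$$X_l^\top v\ \overset{\text{law}}{=}\ (g^\top v)u+t(I-uu^\top)\mathbf Z.$$
The map $\|\eta(\cdot\,;\gamma)\|$ is 1-Lipschitz. By Gaussian concentration, it lies within $C\sqrt\Lambda$ of its conditional root mean square. By Minkowski's inequality, that root mean square differs from $N(\chi,t)$ by at most $t+\big|g^\top v-\chi\|\beta_l\|\big|$.

The pair $(g,w^{(l)})$ is jointly rotation invariant and independent of $X_{-l}$. Condition on $X_{-l}$, $w^{(l)}$, $g^\top w^{(l)}$ and $\|g\|$. The component of $g$ orthogonal to $w^{(l)}$ is then uniform on a sphere of radius at most $\|g\|$. Concentration on the sphere gives
$$g^\top v=(g^\top w^{(l)})\chi+O(\sqrt\Lambda).$$
Finally, $g^\top w^{(l)}=\|\beta_l\|\|g\|^2+g^\top w=\|\beta_l\|+O(\sqrt\Lambda)$, since $\|\beta_l\|=O(\sqrt n)$. Each estimate has the required probability when its constant is large enough. This proves (A.1). ∎

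## Appendix B. Proof of Main Results

**Proof of Theorem 1.** By (A4) and (A5), we can choose $\xi$ with
$$\zeta\ll\xi\ll\min\Big\{1,\ \min_{l\in S}\|\beta_l\|^2/d\Big\}.$$
Put $t=t_0-2\xi$, $t_1=t_0-3\xi$ and $\alpha=1/t=\alpha_0+o(1)$.

*Step 1: the calibration is positive.* Fix $l\in S$ and consider the state evolution of the problem without group $l$. Proposition 3.1 gives $R\le(1-c)n$ and $P\le D_*/q_0=O(n)$. Null groups have $s_m=0$, so $P\le p_*$.

If $\gamma\le\gamma_c$, then $2e_0-q_0\ge-o(1)$, and (3.3) gives $D_*\le R+o(n)$. In the other case, (3.3) gives
$$\kappa D_*\le R+(\kappa-1)(\delta_c+o(1))p_*\le(\kappa-c+o(1))n.$$
In both cases $D_*\le(1-\varepsilon)n$ for a fixed $\varepsilon>0$.

*Step 2: each true group enters.* Proposition 3.3 gives $\lambda_l$ with $t^{(l)}(\lambda_l)=t_1$ and $\chi^{(l)}(\lambda_l)\ge c$. At this point, (3.5) yields
$$\Gamma_l\ge c\|\beta_l\|^2-Cd\xi\gg\sqrt{d\Lambda}.$$
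By Lemma 3.4, $v^{(l)}(\lambda_l)\notin\mathcal K$.

*Step 3: one penalty works for all true groups.* Suppose first that $t(\hat\lambda)=t_1$ for some $\hat\lambda$. If $v(\hat\lambda)=v^{(l)}(\hat\lambda)$ for some $l\in S$, this vector has the same norm as $v^{(l)}(\lambda_l)$. By Lemma 2.1 the two vectors are equal, which contradicts $v(\hat\lambda)\in\mathcal K$.

Otherwise $t(\lambda)<t_1$ for all $\lambda$, and we take $\hat\lambda=\min_{l\in S}\lambda_l$. Then $t^{(l)}(\hat\lambda)\ge t_1>t(\hat\lambda)$ for every $l\in S$.

In either case $v(\hat\lambda)\neq v^{(l)}(\hat\lambda)$ for all $l\in S$, so every true group is selected. Also $t(\hat\lambda)\le t_1$.

*Step 4: null groups.* Let $l\notin S$. By (3.5) and Lemmas 3.4 and 2.1, whenever $t^{(l)}(\lambda)\le t_0-\xi$, group $l$ is excluded and $v^{(l)}(\lambda)=v(\lambda)$.

Suppose that $t^{(l)}(\lambda)>t_0-\xi$ for some $\lambda\ge\hat\lambda$. Continuity gives $\lambda'>\lambda$ with $t^{(l)}(\lambda')=t_0-\xi$. Then $t(\lambda')=t_0-\xi>t(\hat\lambda)$, contrary to monotonicity. ∎

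For Theorem 2 we use the following construction, proved in Appendix C.

**Lemma B.1.** Under the hypotheses of Theorem 2, there are $\varepsilon>0$, a threshold $\alpha\in[\alpha_0+cn/(kd),\ \alpha_0+1]$, and a vector $\mu$ supported on $A$ such that, for large $n$,
$$\|\mu_l\|^2\asymp n/k\quad(l\in A),\qquad R(\mu,\alpha)\le(1-\varepsilon)n,\qquad D(\mu,\alpha)\ge(1+\varepsilon)n.$$
If $\delta<2\Phi(-\gamma\alpha_0)$, each block in $A$ has one nonzero entry.

**Proof of Theorem 2.** Put $\beta_m=\tau_1\mu_m$ for $m\in A$, where $\tau_1^2=(K^2+3)/\varepsilon$. Fix $l\notin A$ and consider the problem without group $l$. W.h.p. its squared noise level is at most $K^2+2$.

If $c_1$ is small, every $m\notin A$ satisfies $\|\beta_m\|^2/\tau_1^2\le p_m(b^2-e_0)$. By (3.1), these groups have $s_m=0$ at $\tau_1$. Together they add at most $n/\tau_1^2$ to $R$. Proposition 3.1, applied with $\tau=\tau_1$, now gives $D_*\ge(1+\varepsilon)n$.

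Choose $\zeta\ll\xi\ll n/(kd)$. Proposition 3.3 gives
$$t^{(l)}(\lambda)<1/\alpha+\xi\le t_0-cn/(kd)\qquad\text{for all }\lambda>0.$$
Cauchy–Schwarz gives $|\chi^{(l)}|\le C$. These constants do not depend on $c_1$. By (3.5), along the entire path,
$$\Gamma_l\le(Cc_1-c)\,n/k.$$
Take $c_1$ small, and recall that $n/k\gg\sqrt{d\Lambda}$. Lemmas 3.4 and 2.1 show that group $l$ is always excluded. A union bound over $l$ finishes the proof. ∎

**Proof of Theorem 3.** By (3.1), $\mathcal E_m\asymp\|\beta_m\|^2$ and $\sum_m\mathcal E_m\le n$. Choose $\xi$ as in the proof of Theorem 1. Fix $l\in S$ and work in the problem without group $l$. We use the functions $J,H,\psi$ of Appendix C and $V$ of Appendix D.

*Step 1: the dual path is almost parallel to $y$.* For $\alpha\ge\alpha_0$ and $\tau\asymp1$, (3.1) gives
$$\sum_{m\neq l}(M_m-b\sqrt d)_+^2\le C\sum_m\|\beta_m\|^4/d=o(n).$$
Hence $J=n\bar\tau^2/(2\tau)+n\tau/2+o(n)$ uniformly. It follows that $\tau_*=\bar\tau+o(1)$ and $H=n\bar\tau+o(n)$.

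The function $V$ is concave with $V(0)=0$. Lemma D.1 at $t_0-\xi$ therefore gives $V(t)\ge tn(\bar\tau-o(1))$ for all $t\le t_0-\xi$. W.h.p. $\|y\|^2\sim n\bar\tau^2$. By (D.1), the angle between $y$ and $v^{(l)}$ tends to zero on this part of the path. W.h.p. we also have $w^{(l)\top}y\sim\|w^{(l)}\|^2$. Consequently,
$$\chi^{(l)}=(1+o(1))\,t^{(l)}/\bar\tau\qquad\text{whenever }t^{(l)}\le t_0-\xi.\tag{B.1}$$

*Step 2: the degrees of freedom.* Parametrize $\alpha\ge\alpha_0$ by $\omega=d(b^2-e_0)$. For $\omega\le2n$, we have $\alpha-\alpha_0\asymp\omega/d=o(1)$. Recall that $e''=2q$, and that $q$ is Lipschitz in $a$, uniformly in $\mu$. For any $\tau=\bar\tau+o(1)$, this gives
$$\sum_{j\in m}\big(e(\beta_j/\tau)-e_0\big)=(1+o(1))\mathcal E_m.\tag{B.2}$$
Since $\mathcal E_m=o(d)$ and $q(\mu)-q_0\le C\mu^2$,
$$s_m=\frac{1+o(1)}{2e_0d}\big((1+o(1))\mathcal E_m-\omega\big)_+,\qquad\sum_{j\in m}q(\beta_j/\tau_*)\sim q_0d.$$
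Thus
$$D_*=\theta\sum_{m\ne l}(\mathcal E_m-\omega)_++o(n).$$

Let $\rho=\varepsilon/(8\theta)\le1/4$. Replacing $\omega=\mathcal E_l$ by $(1\pm\rho)\mathcal E_l$ changes the last sum by at most
$$\rho\,\mathcal E_l\,\#\{m:\mathcal E_m>\mathcal E_l/2\}\le2\rho n.$$
Also, changing $1/\alpha$ by $O(\xi)$ changes $\omega$ by $O(d\xi)=o(\mathcal E_l)$.

*Step 3: conclusion.* In case 1, take $\omega=(1-\rho)\mathcal E_l$, so that $D_*\le(1-\varepsilon/2)n$. By Proposition 3.3, $t^{(l)}$ reaches $1/\alpha-\xi$. At that point, (3.4), (B.1) and (B.2) give
$$\Gamma_l=(\rho t_0^2+o(1))\mathcal E_l\gg\sqrt{d\Lambda}.$$
So group $l$ is selected.

In case 2, take $\omega=(1+\rho)\mathcal E_l$, so that $D_*\ge(1+\varepsilon/2)n$. Then $t^{(l)}<1/\alpha+\xi$ throughout. The same formulas and the monotonicity of $\Gamma_l$ give $\Gamma_l\le-(\rho t_0^2-o(1))\mathcal E_l$ along the entire path. So group $l$ is always excluded. ∎

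## Appendix C. Analysis of State Evolution

With $M_l$ evaluated at $\mu=\beta/\tau$, define
$$J(\tau,\alpha)=\frac{n\sigma^2+\|\beta\|^2}{2\tau}+\frac\tau2\Big(n-\sum_l(M_l-b\sqrt{p_l})_+^2\Big),$$
$$H(\alpha)=\inf_{\tau>0}J(\tau,\alpha),\qquad\psi(t)=tH(1/t),\qquad\psi(0)=0.$$
This is an SGL analogue of the scalar potential used for the LASSO in [11].

**Proof of Proposition 3.1.** The argument for (2.1) also applies to square-integrable random vectors $x$. It gives
$$J=\inf_x\Big\{\frac{n\tau}2+\frac{n\sigma^2+\mathbb E\|x-\beta\|^2}{2\tau}-\mathbb E\,\mathbf Z^\top x+a\,\mathbb E\|x\|_1+b\sum_l\sqrt{p_l\,\mathbb E\|x_l\|^2}\Big\}.$$
The expression in braces is jointly convex in $(x,\tau)$ and affine in $\alpha$. So $J$ is concave in $\alpha$. It is strictly convex in $\tau$, owing to the term $n\sigma^2/(2\tau)$. From its definition, $J$ is continuously differentiable.

For $\alpha\ge\alpha_0$, (3.1) gives $M_l^2\le b^2p_l+\|\mu_l\|^2$. Hence
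$$\frac{n\sigma^2}{2\tau}+\frac{n\tau}2\le J\le\frac{n\sigma^2+\|\beta\|^2}{2\tau}+\frac{n\tau}2.$$
So $J$ has a unique minimizer $\tau_*\le C$, and $0\le H\le Cn$.

Write $\eta_j=\eta(\mu_j+Z;a)$ and $B_l=\sum_{j\in l}\mu_j\mathbb E\eta_j$. Then $R=\|\mu\|^2+\sum_l(s_l^2M_l^2-2s_lB_l)$. Since $e'(\mu_j)=2\mathbb E\eta_j$, differentiation gives
$$2\,\partial_\tau J=n-n\sigma^2/\tau^2-R.$$
Thus $\tau_*$ is the unique solution of (3.2), and $\tau_*\ge\sigma$.

The inequality assumed for $\tau$ says that $\partial_\tau J\ge0$, so it implies $\tau_*\le\tau$. Since $D$ is nondecreasing in each $|\mu_j|$, we get $D_*\ge D(\beta/\tau,\alpha)$. Finally,
$$s_l\le(1-b^2p_l/M_l^2)_+\le\|\mu_l\|^2/(b^2p_l),$$
so $D_*\le\|\beta\|^2/(b\tau_*)^2\le Cn$. ∎

**Lemma C.1.** For $t=1/\alpha\in(0,t_0]$ and $t'\in[0,t_0]$,
$$\psi(t')\le\psi(t)+\tau_*(n-D_*)(t'-t).$$
In particular, $\psi$ is $Cn$-Lipschitz on $[0,t_0]$.

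*Proof.* Put $A_l=\sum_{j\in l}\mathbb E|\eta_j|$. Gaussian integration by parts gives $B_l=M_l^2+aA_l-\sum_{j\in l}q(\mu_j)$. At $\tau_*$,
$$J=\tau_*\Big(n-\sum_ls_l^2M_l^2+\sum_ls_lB_l\Big),\qquad\alpha\,\partial_\alpha J=\tau_*\sum_ls_l\big(aA_l+(1-s_l)M_l^2\big).$$
Subtracting, $J-\alpha\partial_\alpha J=\tau_*(n-D_*)$. Concavity gives
$$H(\alpha')\le J(\tau_*,\alpha')\le H(\alpha)+(\alpha'-\alpha)\,\partial_\alpha J.$$
Multiply by $t'=1/\alpha'$. The case $t'=0$ follows by taking a limit. ∎

**Proof of Proposition 3.2.** We start from the identity
$$(s\eta-\mu)^2=s(\eta-\mu)^2+(1-s)(\mu^2-\eta^2)+(1-s)^2\eta^2.$$
If $s_l>0$, then $(1-s_l)^2M_l^2=b^2p_l$. The contribution of group $l$ to $R$ is therefore
$$R_l=b^2p_l+s_l\sum_{j\in l}r(\mu_j)+(1-s_l)\sum_{j\in l}\big(\mu_j^2-e(\mu_j)\big).\tag{C.1}$$
Since $b^2\ge e_0$ and $\mu^2-e(\mu)\ge-e_0$,
$$R_l\ge s_l\sum_{j\in l}\big(e_0+r(\mu_j)\big).\tag{C.2}$$
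This bound is trivial when $s_l=0$.

Next, $r$ is a concave function of $q$. This fact underlies the LASSO trade-off in [15], and we include a proof. For $\mu>0$, we have $r'(\mu)=2\mu(1-q(\mu))$ (see [10]) and $q'(\mu)=\phi(a-\mu)-\phi(a+\mu)>0$. Integration by parts gives
$$\frac{r'(\mu)}{q'(\mu)}=\frac{2\mu\int_0^a\phi(x)\cosh(\mu x)\,dx}{\phi(a)\sinh(\mu a)}=2+\frac2{\phi(a)}\int_0^ax\phi(x)\frac{\sinh(\mu x)}{\sinh(\mu a)}\,dx.$$
This ratio is at least $2$. It decreases in $\mu$, because $x\coth x$ is increasing.

The concave curve $(q,r)$ runs from $(q_0,e_0)$ to $(1,1+a^2)$. Its chord has slope $\kappa\ge2$, so
$$r(\mu)\ge e_0+\kappa\big(q(\mu)-q_0\big).$$
Substituting in (C.2) and summing gives $R\ge2e_0P+\kappa(D-q_0P)$, which is (3.3). The bound $D\ge q_0P$ follows from $q\ge q_0$. At $\alpha_0$, we have $\delta_c=q_0+(q_0-2e_0)/(\kappa-1)$, which gives the last claim. ∎

**Proof of Lemma B.1.** In each group of $A$, we use one coordinate of height $h$ to make $s_l$ equal to a prescribed value $s$. By (3.1) and $r\le1+a^2$, this coordinate contributes $O(1+h)$ to the sums in (C.1). Put $\delta_n=n/p_A\asymp n/(kd)$.

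*Case 1: $\delta<2\Phi(-\gamma\alpha_0)$.* Since $\theta>1$, we can fix $\varepsilon>0$ with
$$(1+\varepsilon)\delta<2\Phi(-\gamma\alpha_0),\qquad(1+\varepsilon)/\theta<1-2\varepsilon.$$
For a small constant $\rho>0$, take $\alpha=\alpha_0+\rho\delta_n$ and $s=(1+\varepsilon)\delta_n/q_0$, with $q_0$ evaluated at $\alpha$. Then $s$ is bounded away from $1$.

Let all other coordinates be zero. The condition $s_l=s$ reads
$$e(h)-e_0=p_l\big(b^2/(1-s)^2-e_0\big)\asymp\delta_nd.$$
By (3.1), $h^2\asymp n/k\to\infty$, so $k(1+h)=o(n)$. We obtain $D\ge sq_0p_A=(1+\varepsilon)n$. By (C.1),
$$R=p_A(b^2-e_0+2se_0)+o(n)=n\Big(\frac{1+\varepsilon}{\theta}+O(\rho)+o(1)\Big).$$
For small $\rho$, this is at most $(1-\varepsilon)n$.

*Case 2: $2\Phi(-\gamma\alpha_0)\le\delta<\delta_c$.* In each group of $A$, set $\lfloor\pi p_l\rfloor$ further coordinates equal to a constant $m$, where $\pi\in(0,1)$. Any fixed $s$ close enough to $1$ is attained with $h^2=O(d)$. For fixed $(\pi,m,s,\alpha)$,
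$$\frac D{p_A}\to s\big[(1-\pi)q_0+\pi q(m)\big],$$
$$\frac R{p_A}\to b^2+s\big[(1-\pi)e_0+\pi r(m)\big]+(1-s)\big[\pi(m^2-e(m))-(1-\pi)e_0\big].$$
Let $\alpha\downarrow\alpha_0$, then $s\uparrow1$, then $m\to\infty$. The two limits tend to
$$D_\pi=q_0+\pi(1-q_0),\qquad R_\pi=2e_0+\pi(1+a^2-e_0)=D_\pi+(\kappa-1)(D_\pi-\delta_c).$$

Since $q_0\le\delta<\delta_c<1$, some $\pi\in[0,1)$ has $D_\pi=\delta$, and then $R_\pi<\delta$. A slightly larger $\pi$ has $R_\pi<\delta<D_\pi$. Fix this $\pi$. Then fix $m$, $s$ and $\alpha>\alpha_0$ so that both strict inequalities persist. Finally, $\|\mu_l\|^2\asymp d\asymp n/k$. ∎

## Appendix D. Analysis of Calibration

For a compact interval $I$, define
$$U(I)=\sup\{y^\top v:\ v\in\mathcal K,\ \|v\|/\sqrt n\in I\},\qquad V(t)=U([0,t]).$$
The function $V$ is concave and nondecreasing. Since $v(\lambda)$ maximizes $y^\top v-\lambda\|v\|^2/2$ over $\mathcal K$,
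$$y^\top v(\lambda)=V(t(\lambda)).\tag{D.1}$$

We use Gordon's inequality [8], following [14, 16, 11].

**Gordon's inequality.** Let $G\in\mathbb R^{n\times p}$, $g\in\mathbb R^n$ and $z\in\mathbb R^p$ have independent standard Gaussian entries. Let $\Pi$ be an orthogonal projection, and let $Q(x,v)$ be continuous on a product of compact sets. Put
$$F=v^\top G\Pi x+Q(x,v),\qquad\tilde F=\|\Pi x\|\,g^\top v-\|v\|\,z^\top\Pi x+Q(x,v).$$
For every real $m$,
$$\mathbb P(\min_x\max_vF<m)\le2\,\mathbb P(\min_x\max_v\tilde F\le m),$$
$$\mathbb P(\max_v\min_xF>m)\le2\,\mathbb P(\max_v\min_x\tilde F\ge m).$$

Neither inequality needs convexity. The usual statement has $\Pi=I$, and its proof is unchanged for general $\Pi$. It only requires that the covariance difference
$$\big(\|\Pi x\|\|\Pi x'\|-x^\top\Pi x'\big)\big(\|v\|\|v'\|-v^\top v'\big)$$
be nonnegative, and vanish when $x=x'$ or $v=v'$.

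When $n\ll d$, the fluctuations of $\|y\|$ can exceed the differences in $V$ that we need to detect. The next lemma isolates them in a single linear term.

**Lemma D.1.** Assume (A1)–(A4) and $\zeta\ll\xi\ll1$. Put
$$\Delta=\sqrt n\Big(\|y\|-\sqrt{n\sigma^2+\|\beta\|^2}\Big).$$
Let $t\in[0,t_0-\xi]$ and $I\subset[0,t_0-\xi]$ be deterministic. Then w.h.p. $|\Delta|\le C\sqrt{n\Lambda}=o(n)$, and
$$V(t)\ge\psi(t)+t\Delta-C\zeta n,\qquad U(I)\le\max_{t'\in I}\{\psi(t')+t'\Delta\}+C\zeta n.$$

*Proof. Step 1: comparison.* Write $\beta=\|\beta\|u$ with $u$ a unit vector, and let $\Pi=I-uu^\top$. Condition on $(w,Xu)$. This fixes $y$ and $\Delta$, and leaves the law of $X\Pi$ unchanged.

Consider $F(x,v)=v^\top(y-Xx)+f(x)$. Its infimum over $x$ is $y^\top v$ for $v\in\mathcal K$, and $-\infty$ otherwise. The maximum of the corresponding $\tilde F$ over $\|v\|=t\sqrt n$ is
$$\mathcal A(x,t)=t\sqrt n\,\Big\|y-(u^\top x)Xu+\|\Pi x\|\frac g{\sqrt n}\Big\|-t\,z^\top\Pi x+f(x).$$

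By the minimax theorem, $V(t)=\min_x\max_{\|v\|\le t\sqrt n}F$. The minimum can be restricted to the compact set $f(x)\le t\sqrt n\|y\|$. The first Gordon inequality gives
$$\mathbb P(V(t)<m)\le2\,\mathbb P\big(\inf_x\mathcal A(x,t)\le m\big).$$

Also $U(I)\le\max_v\min_{\|x\|\le\varrho}F$ for every $\varrho$, where $v$ ranges over $\|v\|/\sqrt n\in I$. Apply the second Gordon inequality. Its auxiliary value is at most $\max_{t'\in I}\min_{\|x\|\le\varrho}\mathcal A(x,t')$. These inner minima are continuous in $t'$ and decrease with $\varrho$. Since $I$ is compact, we may let $\varrho\to\infty$ inside the maximum, and obtain
$$\mathbb P(U(I)>m)\le2\,\mathbb P\big(\sup_{t'\in I}\inf_x\mathcal A(x,t')\ge m\big).$$

In both bounds $m$ may depend on $(w,Xu)$, and we can average over the conditioning. It remains to prove that w.h.p.
$$\inf_x\mathcal A(x,t)=\psi(t)+t\Delta+O(\zeta n),\qquad\text{uniformly for }t\le t_0-\xi.\tag{D.2}$$
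This is trivial at $t=0$, so let $t>0$.

*Step 2: absorbing the errors into the penalty.* Put
$$W=\Big[\frac w{\|w\|},\ Xu,\ \frac g{\sqrt n}\Big],\qquad h(x)=\big(\|w\|,\ \|\beta\|-u^\top x,\ \|\Pi x\|\big)^\top.$$
The vector inside the norm in $\mathcal A$ is $Wh(x)$. Moreover,
$$\|h(x)\|^2=n\sigma^2+\|x-\beta\|^2,\qquad\|h(x)-h(0)\|=\|x\|.$$

W.h.p. $\|W^\top W-I_3\|\le C\sqrt{\Lambda/n}$ and $|z^\top u|\le C\sqrt\Lambda$. Differentiation shows that $h\mapsto\|Wh\|-\|h\|$ is then $C\sqrt{\Lambda/n}$-Lipschitz. This gives the bound on $\Delta$. It also gives, for all $x$,
$$\mathcal A(x,t)=t\Big[\Delta+\sqrt n\sqrt{n\sigma^2+\|x-\beta\|^2}-z^\top x\Big]+f(x)+O(\sqrt\Lambda\,\|x\|).$$
Since $f(x)\ge(1-\gamma)\sqrt d\,\|x\|$, the error is at most $C\zeta f(x)$.

Now use
$$\sqrt n\sqrt{n\sigma^2+\|x-\beta\|^2}=\min_{\tau\ge\sigma}\Big\{\frac{n\tau}2+\frac{n\sigma^2+\|x-\beta\|^2}{2\tau}\Big\}$$
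and minimize over $x$ by (2.1). It follows that $\inf_x\mathcal A(x,t)$ lies between the two values
$$t\Delta+t\inf_{\tau\ge\sigma}J_z\big(\tau,(1\pm C\zeta)/t\big).$$
Here $J_z$ is $J$ with $M_l$ replaced by $\|\eta(\beta_l/\tau+z_l;a)\|$.

*Step 3: concentration of the group norms.* W.h.p., for all $l$, all $\tau\ge\sigma$ and all $a\ge0$,
$$\big|\,\|\eta(\beta_l/\tau+z_l;a)\|-M_l\,\big|\le C\sqrt\Lambda.$$
For fixed parameters, this is Gaussian concentration. Both terms are $C\sqrt{n+p}$-Lipschitz in $(1/\tau,a)$, so a net of polynomial size handles $a\le n+p$. For larger $a$, both terms are at most $1$ w.h.p.

For $\alpha\ge\alpha_0/2$, multiplying $\alpha$ by $1+C\zeta$ lowers $M_l-b\sqrt{p_l}$ by at least $Cb\sqrt\Lambda$. Multiplying by $1-C\zeta$ raises it by at least the same amount. For large $C$, therefore,
$$J(\tau,(1-C\zeta)\alpha)\le J_z(\tau,\alpha)\le J(\tau,(1+C\zeta)\alpha).$$

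Since $\xi\gg\zeta$, all resulting thresholds exceed $\alpha_0$. The restriction $\tau\ge\sigma$ is thus harmless, by Proposition 3.1. So $\inf_x\mathcal A(x,t)-t\Delta$ lies between the two values $(1\pm C\zeta)\,\psi\big(t/(1\pm C\zeta)\big)$. Lemma C.1 gives (D.2). ∎

**Proof of Proposition 3.3.** *Part 1.* Put $t_1=t-\xi$. Lemma C.1 gives
$$\psi(t')\le\psi(t)-\sigma\varepsilon n(t-t')\qquad\text{for }t'\le t.\tag{D.3}$$
By Lemma D.1,
$$V(t)-V(t_1)\ge\xi(\sigma\varepsilon n-|\Delta|)-C\zeta n>0.$$

Suppose that $t(\lambda)\le t_1$ for all $\lambda$. Then every $v\in\mathcal K$ satisfies
$$y^\top v-\lambda\|v\|^2/2\le y^\top v(\lambda)\le V(t_1).$$
Letting $\lambda\downarrow0$ gives $V(t)\le V(t_1)$, a contradiction. By continuity, some $\lambda$ has $t(\lambda)=t_1$.

Let $\tilde V$ and $\tilde\psi$ correspond to the response $X\beta+w/2$, which has the same set $\mathcal K$. Evaluate its potential at the minimizer of the original potential. Since that minimizer is at most $C$, we get $\tilde\psi(t')\le\psi(t')-cnt'$. By (D.1), Lemma D.1 and (D.3),
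$$\tfrac12w^\top v(\lambda)\ge V(t_1)-\tilde V(t_1)\ge n\min_{0\le t'\le t}\{\sigma\varepsilon(t-t')+ct'\}-o(n)\ge c'n$$
for a constant $c'>0$.

*Part 2.* Suppose that the conclusion fails. By continuity, $t(\lambda)=t+\xi$ for some $\lambda$. Then (D.1) gives $V(t)\le y^\top v(\lambda)\le U(\{t+\xi\})$. On the other hand, Lemmas C.1 and D.1 give
$$U(\{t+\xi\})-V(t)\le-\xi(\sigma\varepsilon n-|\Delta|)+C\zeta n<0,$$
a contradiction. ∎
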